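\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\err}{\operatorname{err}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A calculus proof of a second order moment bound\\ for rounding to non-uniformly spaced sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
We give a short proof of Chen's bound $|\EE[X^k]-\EE[\rd(X)^k]|<C\epsilon^2$, where $\rd$ is `round to nearest' or `stochastic round' on a non-uniformly spaced set and $|\rd(x)-x|\le\epsilon E(x)$ with $0<\epsilon<1$.
As in the original proof, $\EE[|X|^k]$ is finite, $E$ has finitely many linear pieces, and the weighted density $x^{k-1}f_X(x)$ is bounded with finitely many monotone pieces.
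The proof uses the binomial theorem and the second mean value theorem for integrals, and it gives an explicit $C$.
We also show that the printed hypothesis on the density, read literally, is too weak for the bound to hold, and we find the exact condition needed for `round to nearest' when $\inf E>0$.
\end{abstract}

\section{Introduction}

An instrument or a computer can record a real number only by moving it to one of the values it has available, and these values need not be evenly spaced.
Some observations move up and others move down, so one hopes that an average of many observations is more accurate than any one of them.

For evenly spaced values, this idea goes back to \citet{sheppard}.
For general sets, the main result of \citet[Theorem 2]{chen} says that, under a condition on the density of $X$, rounding errors of order $\epsilon$ change the $k$-th moment of $X$ by $O(\epsilon^2)$.
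Its proof passes through four lemmas.
The first two estimate integrals of the error over intervals, for each rounding scheme.
The third extends such estimates to open sets and integrates over level sets.
The fourth evaluates the result by a generalized inverse and a change of variables, one linear piece of the error bound at a time.

In this paper, we replace these four lemmas by one application of the second mean value theorem.
We apply it to the rounding error minus a multiple of $\epsilon^2|x|$.
The subtracted term absorbs the growth of the spacing, and adding it back costs a multiple of $\epsilon^2\EE[|X|^k]$.
The tails therefore need no separate estimate.
The whole proof consists of Lemmas~\ref{lem:basic} and~\ref{lem:monotone} and the summation in Theorem~\ref{thm:main}.

The hypothesis on the density needs a comment.
Chen assumes that $x^{k-1}f_X(x)$ has ``finitely many regions of local maxima'' (the exponent is printed as $\alpha-1$, and is used with $\alpha=k$).
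His proof takes this to mean that the line splits into finitely many intervals on which the function is bounded and unimodal.
Equivalently, the function is bounded and has finitely many monotone pieces, and this is what we assume in Theorem~\ref{thm:main}.
His Definition~1 literally asks for less, namely that every superlevel set be a union of at most $K$ open intervals.
Under that reading the statement is false, even for bounded densities (Section~\ref{sec:examples}).
Section~\ref{sec:refined} covers every case in which it remains true.
Neither section is used in the proof of Theorem~\ref{thm:main}.

\subsection{Related work}

From \citet{chen} we take the binomial reduction to a term linear in the error, and the observation that the integral of the error over an interval is controlled by the endpoints.
His lemmas also treat higher odd powers of the error, which the moment bound does not require.

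Most other work concerns uniform grids; see \citet{janson} and the survey of \citet{schneeweiss}.
The closest is that of \citet{plaue}, who treat the mean and variance on a uniform grid by integrating periodic Bernoulli functions against the distributional derivative of the density.
For spacing $h$ they bound the bias of the mean by $h^2/16$ times the variation of the density, sharpening a bound they attribute to Ushakov and Ushakov.
The sufficiency proof in Section~\ref{sec:refined} adapts their Lemma~5.1 to non-uniform sets.

Our tools are classical.
The antiderivative of the error in \eqref{eq:primitive} is, up to sign, the Peano kernel of the composite midpoint rule; see \citet{dedic} for midpoint estimates of this kind.
The appendix averages over the position of a grid, a standard device in the theory of Sheppard's corrections \citep[Remark 2.4]{janson}.

\section{Setup}

\subsection{Number systems and rounding functions}

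Throughout, $\F\subset\R$ is unbounded above and below, and the distances between its points have a positive lower bound.
A \emph{gap} is an interval $(p,q)$ between consecutive points of $\F$.
Both rounding functions fix $\F$.
For $x$ in a gap $(p,q)$, `round to nearest' returns the closer of $p$ and $q$, with ties going to $p$.
`Stochastic round' returns $q$ with probability $(x-p)/(q-p)$ and $p$ otherwise, using randomness independent of the input.

We write $\err(x):=\rd(x)-x$ and assume that, for every $x$ and every outcome of the rounding,
\begin{equation}\label{eq:model}
    |\err(x)|\le\epsilon\,E(x),\qquad 0<\epsilon<1.
\end{equation}
Here $E:\R\to\R_{\ge0}$ is a fixed piecewise linear function with finitely many breakpoints, not necessarily continuous.
We may therefore fix $A,B\ge0$ such that
\begin{equation}\label{eq:growth}
    E(x)^2\le A+Bx^2\qquad\text{for all }x\in\R.
\end{equation}

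\subsection{A basic bound}

\begin{lemma}\label{lem:basic}
Let $k\ge1$ be an integer with $\EE[|X|^k]<\infty$.
If $\rd$ satisfies \eqref{eq:model}, then
\[
    \Big|\EE\big[\rd(X)^k\big]-\EE\big[X^k\big]-k\,\EE\big[X^{k-1}\err(X)\big]\Big|
    \le \EE\big[(|X|+E(X))^k\big]\cdot\epsilon^2 .
\]
\end{lemma}

\begin{proof}
Expand $(X+\err(X))^k$ by the binomial theorem.
The $j$-th term is at most $\binom kj|X|^{k-j}E(X)^j\epsilon^j$ in absolute value, which is integrable by \eqref{eq:growth}.
Sum over $j\ge2$, using $\epsilon^j\le\epsilon^2$.
\end{proof}

\section{Second order moment bounds}

For `round to nearest', $\err(x)^2$ is the squared distance from $x$ to $\F$.
It is continuous, and its derivative is $-2\err(x)$ except at the midpoints of gaps.
Hence
\begin{equation}\label{eq:primitive}
    \int_a^\xi\err(x)\dd x=\frac{\err(a)^2-\err(\xi)^2}{2}.
\end{equation}

To insert a weight, we recall Bonnet's form of the second mean value theorem \citep[Section 6.2]{zorich}.
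If $\varphi$ is Riemann integrable on $[a,c]$ and $g$ is non-negative and non-increasing there, then
\begin{equation}\label{eq:bonnet}
    \int_a^c g(x)\varphi(x)\dd x=g(a)\int_a^\xi\varphi(x)\dd x
    \qquad\text{for some }\xi\in[a,c].
\end{equation}
The choice $\varphi=\err$ gives a bound involving $E(\xi)^2$, which may be arbitrarily large on a half-line.
We therefore subtract the rate of growth of this bound first.

\begin{lemma}\label{lem:monotone}
Let $\rd$ be `round to nearest' and satisfy \eqref{eq:model}.
Let $I$ be an open interval, possibly unbounded, with a finite endpoint $a$.
Suppose $g:I\to[0,M]$ is non-increasing as $x$ moves away from $a$, and $\int_I|x|g(x)\dd x<\infty$.
Then
\[
    \left|\int_I g(x)\err(x)\dd x\right|
    \le\left[\frac M2\,(A+Ba^2)+B\int_I|x|\,g(x)\dd x\right]\cdot\epsilon^2 .
\]
\end{lemma}

\begin{proof}
Reflection in the origin preserves \eqref{eq:growth}, so we may assume $I=(a,b)$.
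Set $g(a):=M$.
For $\xi\ge a$, \eqref{eq:model}--\eqref{eq:primitive} give
\[
    \left|\int_a^\xi\err(x)\dd x\right|
    \le\frac{A+B\max\{a^2,\xi^2\}}{2}\cdot\epsilon^2
    \le\left[\frac{A+Ba^2}{2}+B\int_a^\xi|x|\dd x\right]\cdot\epsilon^2 .
\]
Thus, for either sign, the integral of $\varphi(x):=\pm\err(x)-B\epsilon^2|x|$ over $[a,\xi]$ is at most $(A+Ba^2)\epsilon^2/2$, whatever $\xi$ is.
By \eqref{eq:bonnet}, for every $c\in I$,
\[
    \pm\int_a^c g(x)\err(x)\dd x-B\epsilon^2\int_a^c|x|\,g(x)\dd x
    \le\frac M2\,(A+Ba^2)\cdot\epsilon^2 .
\]
Both integrals converge absolutely on $I$, so we may let $c\to b$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\ge1$ be an integer, let $X$ have density $f_X$ and $\EE[|X|^k]<\infty$, and let $E:\R\to\R_{\ge0}$ be piecewise linear with finitely many breakpoints.
Suppose $x^{k-1}f_X(x)$ is bounded, and is monotone on each of the open intervals into which finitely many points $x_1,\dots,x_n$ divide $\R$.

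Then there is a constant $C$ such that
\[
    \Big|\EE\big[X^k\big]-\EE\big[\rd(X)^k\big]\Big|<C\epsilon^2
\]
for every $\epsilon\in(0,1)$ and every $(\F,\rd)$, with $\rd$ either `round to nearest' or `stochastic round', for which $|\rd(x)-x|\le\epsilon E(x)$ for all $x$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}, it is enough to bound $\EE[X^{k-1}\err(X)]$.
For `stochastic round' this is zero, because $\EE[\err(X)\mid X]=0$.

For `round to nearest', include $0$ among the points $x_i$, and put $g(x):=|x|^{k-1}f_X(x)$ and $M:=\sup g$.
On each interval, $x^{k-1}$ has constant sign and $g$ is monotone.
On the two unbounded intervals $g$ is non-increasing away from the finite endpoint, since it is non-negative and integrable.
So Lemma~\ref{lem:monotone} applies to every interval, and each $x_i$ serves as $a$ at most twice.
Adding the bounds and using $\int_\R|x|g(x)\dd x=\EE[|X|^k]$,
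\[
    \Big|\EE\big[X^{k-1}\err(X)\big]\Big|
    \le\left[M\sum_{i=1}^n(A+Bx_i^2)+B\,\EE\big[|X|^k\big]\right]\cdot\epsilon^2 .
\]
The theorem therefore holds with any
\[
    C>kM\sum_{i=1}^n(A+Bx_i^2)+kB\,\EE\big[|X|^k\big]+\EE\big[(|X|+E(X))^k\big].\qedhere
\]
\end{proof}

Note that the argument for `stochastic round' does not use the density at all.

\section{Refined conditions on the density}\label{sec:refined}

For `round to nearest' some condition on the density is needed, and it can be identified exactly.
We use the strict inequality $|\err(x)|<\epsilon E(x)$ here, to match the printed statement in \citet{chen}.

\begin{theorem}\label{thm:exact}
Let $k\ge1$ be an integer, let $X$ have density $f_X$ and $\EE[|X|^k]<\infty$, and let $E$ be piecewise linear with finitely many breakpoints and $\inf E>0$.
The following are equivalent.
\begin{enumerate}
    \item[(i)] The function $x^{k-1}f_X(x)$ agrees almost everywhere with a right-continuous function $G$ of bounded variation such that $\int_\R E^2\,|\mathrm{d}G|<\infty$.
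    \item[(ii)] There is a constant $C$ such that $|\EE[X^k]-\EE[\rd(X)^k]|<C\epsilon^2$ for every $\epsilon\in(0,1)$ and every $\F$ on which `round to nearest' satisfies $|\err(x)|<\epsilon E(x)$ for all $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i) and take $a<b$ in $\F$.
Since $\err^2$ vanishes at $a$ and $b$, \eqref{eq:primitive} and integration by parts give
\[
    \left|\int_a^b G(x)\err(x)\dd x\right|
    =\frac12\left|\int_a^b\err^2\dd G\right|
    \le\left[\frac12\int_\R E^2\,|\mathrm{d}G|\right]\cdot\epsilon^2 .
\]
Letting $a\to-\infty$ and $b\to\infty$ and applying Lemma~\ref{lem:basic} gives (ii).
The converse is proved in the appendix.
\end{proof}

If $\inf E=0$, then (ii) holds for a trivial reason.
If $E$ has a zero, no $\F$ satisfies the strict inequality.
Otherwise $E(x)=m|x-x_0|$, with $m>0$, just to one side of some breakpoint $x_0$.
This forces $x_0\in\F$ and then $\epsilon>1/m$.
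Hence $|\err(x)|\le mE(x)\epsilon^2$ for all $x$, and Lemma~\ref{lem:basic} gives (ii).

\section{Examples}\label{sec:examples}

We now give two densities whose superlevel sets $\{x:f_X(x)>t\}$ are unions of at most two open intervals, but for which no bound $C\epsilon^2$ holds.
The first is piecewise monotone but unbounded, and the second is bounded but has infinitely many monotone pieces.
In both, $k=1$, $\rd$ is `round to nearest', and $|\err(x)|<\epsilon E(x)$.

\subsection{An unbounded density}

Let $f_X(x)=1/(2\sqrt x)$ on $(0,1)$ and $f_X(x)=0$ elsewhere.
Every superlevel set is an open interval.
Take $E(x)=1$ and $\F=\epsilon\Z$.
On each gap, $\err$ is negative on the left half and odd about the midpoint.
Since $f_X$ is non-increasing on $(0,\infty)$, no gap makes a positive contribution to $\EE[\err(X)]$.
Keeping only the gap $(0,\epsilon)$,
\[
    \EE[\err(X)]
    \le\epsilon\Big(\sqrt\epsilon-\sqrt{\epsilon/2}\Big)-\frac{\epsilon^{3/2}}3
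    =-\left[\frac1{\sqrt2}-\frac23\right]\cdot\epsilon^{3/2}.
\]
The bracket is positive, so the bias is not $O(\epsilon^2)$.

\subsection{A bounded density with infinitely many peaks}

For $n\ge3$, the sets $U_n:=(0,(n-1)!+1)\cup(n!,n!+1)$ increase to $(0,\infty)$.
Define
\[
    f_X:=c\sum_{n\ge3}\frac{\sqrt n}{(n!)^2}\,\mathbf 1_{U_n}.
\]
The integral of $1+x$ against the $n$-th summand is $O(n^{-3/2})$.
So, for a suitable $c>0$, this is a bounded density with finite mean.
Each superlevel set is $\emptyset$, $(0,\infty)$, $\R$, or one of the $U_n$.

Take $E(x)=1+|x|$, $\epsilon=1/n!$, and $\F=\epsilon\Z\setminus(n!-1,n!+1)$.
On the long gap $|\err(x)|\le1<\epsilon E(x)$, and elsewhere $|\err(x)|\le\epsilon/2$.
The density is constant between consecutive integers, so the short gaps contribute nothing.
The error integrates to $-1/2$ and $1/2$ over the two halves of the long gap, and $f_X$ jumps up by $c\sqrt n\,\epsilon^2$ at its midpoint.
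Therefore
\[
    \EE[\err(X)]=\left[\frac{c\sqrt n}{2}\right]\cdot\epsilon^2,
\]
and the bracket is unbounded as $n\to\infty$.

\section{Conclusions}

When the weighted density is bounded and has finitely many monotone pieces, Chen's moment bound follows from elementary calculus.
For `stochastic round' the term linear in the error has mean zero.
For `round to nearest' it is bounded by one contribution from the high end of each monotone piece, plus a multiple of $\epsilon^2\EE[|X|^k]$ for the growth of the spacing.
We have not tried to optimize the constant; for the mean on a uniform grid, the sharp one is given by \citet{plaue}.

\appendix

\section{Necessity of the variation condition}

\begin{proof}[Proof that (ii) implies (i) in Theorem~\ref{thm:exact}]
Write $G(x):=x^{k-1}f_X(x)$, which is integrable.
By (ii) and Lemma~\ref{lem:basic}, there is a constant $C_1$ such that $|\int_\R G(x)\err(x)\dd x|\le C_1\epsilon^2$ whenever $|\err|<\epsilon E$.

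Fix finitely many disjoint intervals $[a_j,b_j]$, with $a_j<b_j$ Lebesgue points of $G$, and put $m_j:=\inf_{[a_j,b_j+1]}E$.
Let $h_j$ be the largest number not exceeding $\epsilon m_j$ for which $(b_j-a_j)/h_j$ is a positive integer.
Then $h_j/\epsilon\to m_j$ as $\epsilon\to0$.
Take $\epsilon$ so small that all $h_j\le1$ and the intervals $[a_j,b_j+h_j]$ are disjoint.

Given $s\in[0,1]$, form $\F$ by dividing each block $[a_j+sh_j,\,b_j+sh_j]$ into gaps of length $h_j$, and each complementary interval into equal gaps of length at most $\eta<\epsilon\inf E$.
Then $|\err|<\epsilon E$, and the complementary intervals contribute at most $\eta\int_\R|G|$ to the integral.
Let $e$ be the error of rounding to the nearest integer.
Letting $\eta\to0$ gives
\[
    \Bigg|\sum_j h_j\int_{a_j+sh_j}^{b_j+sh_j}G(x)\,e\Big(\frac{x-a_j}{h_j}-s\Big)\dd x\Bigg|\le C_1\epsilon^2 .
\]

Average the sum over $s\in[0,1]$, integrating in $s$ first.
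For $x\in[a_j+h_j,b_j]$ the inner integral covers a period of $e$ and vanishes.
For $x=a_j+h_jy$ and $x=b_j+h_jy$ with $0<y<1$, it equals $-e(y)^2/2$ and $e(y)^2/2$ respectively, by \eqref{eq:primitive}.
Hence
\[
    \Bigg|\sum_j\frac{h_j^2}{2}\int_0^1e(y)^2\big(G(b_j+h_jy)-G(a_j+h_jy)\big)\dd y\Bigg|\le C_1\epsilon^2 .
\]
Divide by $\epsilon^2$ and let $\epsilon\to0$.
Since $\int_0^1e(y)^2\dd y=1/12$ and the endpoints are Lebesgue points,
\[
    \Big|\sum_jm_j^2\big(G(b_j)-G(a_j)\big)\Big|\le24\,C_1 .
\]

Now let $t_0<\dots<t_J$ be Lebesgue points.
Sort the intervals $[t_{j-1},t_j]$ into four families, by the parity of $j$ and by whether $G(t_j)\ge G(t_{j-1})$.
The intervals in each family are disjoint, so
\begin{equation}\label{eq:chain}
    \sum_{j=1}^J\Big(\inf_{[t_{j-1},\,t_j+1]}E\Big)^2\,\big|G(t_j)-G(t_{j-1})\big|\le96\,C_1 .
\end{equation}
As $\inf E>0$, the restriction of $G$ to its Lebesgue points has bounded variation.
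Its right limits define a right-continuous function of bounded variation on $\R$, which agrees with $G$ on a set $S$ consisting of all but countably many Lebesgue points.
Replace $G$ by this function.
By right-continuity, its variation between two points of $S$ can be computed from partitions in the dense set $S$.

Finally, choose $z_i\in S\cap(i,i+1)$ for each $i\in\Z$.
Since $E$ has finitely many linear pieces and $\inf E>0$, there is a constant $L$ with $\sup_{[i,i+3]}E\le L\inf_{[i,i+3]}E$ for all $i$.
Applying \eqref{eq:chain} to partitions in $S$ that contain $z_{-N},\dots,z_N$, and letting $N\to\infty$, we obtain
\[
    \int_\R E^2\,|\mathrm{d}G|
    \le L^2\sum_{i\in\Z}\Big(\inf_{[i,i+3]}E\Big)^2\int_{(z_i,z_{i+1}]}|\mathrm{d}G|
    \le96\,L^2C_1 .\qedhere
\]
\end{proof}

\end{document}
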